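\documentclass{article}
\title{Lower Bounds and a Plank Theorem for Linear Perturbations of Generalized Quasiconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Alizadeh and Lara proved that a function is $e$-convex if and only if all its linear perturbations are $e$-quasiconvex. We ask how many perturbations are needed for functions that are $L$-Lipschitz on a convex subset of $\mathbb{R}^{n}$, when the error $e$ may increase by $\delta \lVert x-y \rVert$, with $0<\delta<L/2$. For every norm, a family of perturbations that works for all such functions and errors has at least $nL/(4\delta)$ elements. For the Euclidean and maximum norms, this is optimal up to an absolute constant. The proof rests on a new sharp plank theorem: if the sets $\{a_{i} \leq \lvert \langle p_{i},x \rangle \rvert \leq b_{i}\}$, with $0<a_i<b_i$, cover the shell $\{r \leq \lVert x \rVert \leq R\}$ of an $n$-dimensional normed space, then $\sum_{i} (1-a_{i}/b_{i}) \geq n(1-r/R)$. In contrast, for Lipschitz functions on the whole Euclidean space and errors depending only on the distance, the optimal number has order $L/\delta$ in every dimension.

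\medskip

\noindent \textbf{Keywords}: Generalized convexity; $e$-quasiconvexity; Linear perturbations; Plank theorems; Lower bounds.
\end{abstract}

\section{Introduction}

Convexity survives the addition of a linear function, while quasiconvexity in general does not. This is in fact the only difference between the two notions: a function is convex exactly when all its linear perturbations are quasiconvex (see Crouzeix \cite{Cr} and \cite[Proposition 2.1]{ACL}). Through this principle, statements about sublevel sets become statements about convexity.

It is natural to ask which perturbations are really needed. The small ones are not enough, and they define the larger class of robustly quasiconvex functions (see \cite{BGJ,PA}). On the other hand, Khanh and Lassonde \cite{KL} showed that, under a mild regularity assumption at the boundary, it suffices to use all multiples of one linear function which is not constant on the domain. This family is still infinite.

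Both notions have been relaxed by means of an error bifunction $e$. This leads to the $e$-convex functions (see \cite{Ali,AM}), which include the $\epsilon$-convex functions of \cite{JLT}, and to the $e$-quasiconvex functions of Huang and Fang \cite{HF}. Quadratic errors are treated in \cite{DR}. Recently, Alizadeh and Lara \cite[Proposition 10]{AL} extended the principle above to this setting: $f$ is $e$-convex if and only if $f+p$ is $e$-quasiconvex for every linear function $p$. The presence of an error suggests a quantitative improvement, since a slightly larger error in the conclusion might be traded for a \emph{finite} family of perturbations.

In this paper we determine how far such an improvement can go. We consider functions that are $L$-Lipschitz on a convex domain in $\mathbb{R}^{n}$, and we allow $e$ to increase by $\delta \lVert x-y \rVert$, where $0<\delta<L/2$. Restriction to a line shows that a multiple of $L/\delta$ perturbations is necessary, and linear algebra shows that $n$ are necessary. Our main result is that these two costs multiply: for every norm, at least $nL/(4\delta)$ perturbations are needed. Every smaller family fails for an analytic function on a convex set with nonempty interior and $e \equiv 0$. It also fails for a Lipschitz function on all of $\mathbb{R}^{n}$ and an error given by a seminorm. The set and the seminorm depend on the family. The bound is attained up to an absolute constant for the Euclidean and maximum norms, and up to a factor of order $1+\log n$ for every norm. We also prove that the dimension disappears if the function is Lipschitz on the whole Euclidean space and the error depends only on the distance. The optimal number then has order $L/\delta$. We know of no earlier bounds for finite families.

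The main tool is a plank theorem, which may be of independent interest. The theorems of Bang \cite{Bang} and Ball \cite{Ball} bound the total width of planks covering a convex body, and coverings of a body with a hole have been studied since A. Bezdek \cite{Bez} (see \cite{ACGLM,AHLQW,BP} and the survey \cite{Ver}). In those problems the planks may cross the hole, and a single plank is always a competitor. Our planks avoid the origin, and their widths are measured relative to their distance from it. This produces a sharp bound proportional to the dimension. The closest precedent that we know is over finite fields: by a theorem of Jamison \cite{Jam} and Brouwer and Schrijver \cite{BS}, a set meeting all affine hyperplanes of $\mathbb{F}_{q}^{n}$ has at least $n(q-1)+1$ points. Our proof is different from theirs. It combines the radial isotropic position of Barthe \cite{Bar} and Forster \cite{For} with a multiplicative form of Bang's argument.

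The paper has the following structure. Section \ref{sec:02} fixes the notation and collects the auxiliary results. Section \ref{sec:03} describes geometrically the finite families that work. The plank theorem is proved in Section \ref{sec:04}, and the bounds on the number of perturbations in Section \ref{sec:05}. Section \ref{sec:06} deals with real-valued functions and radial errors.

\section{Preliminaries and Basic Definitions}\label{sec:02}

We write $\langle \cdot,\cdot \rangle$ and $\lvert \cdot \rvert$ for the Euclidean inner product and norm, while $\lVert \cdot \rVert$ is an arbitrary fixed norm on $\mathbb{R}^{n}$, $n \geq 1$. A vector $p$ is identified with the linear function $\langle p,\cdot \rangle$, and $\#\Lambda$ is the cardinality of a set $\Lambda$. Given $L>0$, we denote by $\mathcal{F}_{L}$ the class of proper functions $f: \mathbb{R}^{n} \rightarrow \mathbb{R} \cup \{+\infty\}$ such that ${\rm dom}\,f$ is convex and
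$$\lvert f(x)-f(y) \rvert \leq L \lVert x-y \rVert, ~ \forall ~ x,y \in {\rm dom}\,f.$$

\subsection{Generalized Convexity}

An error bifunction for $f$ is a symmetric map $e: \mathbb{R}^{n} \times \mathbb{R}^{n} \rightarrow [0,+\infty]$ which is finite on ${\rm dom}\,f \times {\rm dom}\,f$. The function $f$ is called:
\begin{itemize}
 \item[$(a)$] $e$-convex if, for all $x,y \in {\rm dom}\,f$ and $t \in \, ]0,1[$,
 $$f(tx+(1-t)y) \leq tf(x)+(1-t)f(y)+t(1-t)e(x,y);$$
 \item[$(b)$] $e$-quasiconvex if, for all $x,y \in {\rm dom}\,f$ and $t \in \, ]0,1[$,
 $$f(tx+(1-t)y) \leq \max\{f(x),f(y)\}+t(1-t)e(x,y).$$
\end{itemize}
For $e \equiv 0$ these are the convex and the quasiconvex functions. Given $\delta>0$, we put
$$e_{\delta}(x,y) := e(x,y)+\delta \lVert x-y \rVert.$$

The quasiconvexity of our examples will be checked with the following variant of the classical second-order criterion (see \cite{ADSZ}).

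\begin{proposition}\label{criterion}
Let $K \subseteq \mathbb{R}^{n}$ be convex and $g: K \rightarrow \mathbb{R}$ be continuous. Suppose that at every $x \in K$ one of the following holds:
\begin{itemize}
 \item[$(i)$] $g$ has a convex minorant on $K$ which equals $g$ at $x$;
 \item[$(ii)$] near $x$, $g$ is the restriction of a $C^{2}$ function $h$ such that $h^{\prime\prime}(x)(v,v)>0$ whenever $v \neq 0$ and $h^{\prime}(x)v=0$.
\end{itemize}
Then $g$ is quasiconvex.
\end{proposition}

\begin{proof}
Otherwise, the maximum of $g$ on some segment exceeds its values at both endpoints, and it is attained at an inner point $x$. This is incompatible with $(ii)$. Under $(i)$, the minorant also attains its maximum on the segment at $x$, so it is constant there. Then $g \geq g(x)$ at the endpoints, a contradiction.
\end{proof}

\subsection{Planks and Radial Isotropy}

A plank is a set $\{x: a \leq \langle p,x \rangle \leq b\}$ with $p \neq 0$, and its width is $(b-a)/\lvert p \rvert$. Bang's theorem \cite{Bang} implies that, if finitely many planks cover a Euclidean ball, then the sum of their widths is at least the diameter of the ball.

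The next result is a known form of the radial isotropic position (see \cite{Bar,For}). We include a proof, because we need it with weights and without any general position assumption.

\begin{proposition}\label{isotropy}
Let $p_{1},\ldots,p_{m} \in \mathbb{R}^{n}$, and let $w_{1},\ldots,w_{m},\theta>0$ satisfy $\sum_{i} w_{i}<\theta n$. Then there exist a subspace $V \neq \{0\}$ and an inner product $(\cdot,\cdot)$ on $V$ with the following property. Let $I$ be the set of indices $i$ for which $p_{i}$ does not vanish identically on $V$. For $i \in I$, write $\langle p_{i},x \rangle = c_{i}(u_{i},x)$ on $V$, with $c_{i}>0$, $u_i \in V$ and $(u_{i},u_{i})=1$. Then
\begin{equation}\label{eq:iso}
 \sum_{i \in I} w_{i} (u_{i},x)^{2} \leq \theta\,(x,x), ~ \forall ~ x \in V.
\end{equation}
\end{proposition}

\begin{proof}
For a subspace $W$, let $w(W)$ be the sum of those $w_{i}$ for which $p_{i}$ does not vanish identically on $W$. Since $w(\mathbb{R}^{n})<\theta n$, we may choose a subspace $V$ of least dimension $k \geq 1$ with $w(V)<\theta k$. Put $\kappa := w(V)/k<\theta$. If $I=\emptyset$, any inner product works. Otherwise, replace each $p_{i}$ by its orthogonal projection onto $V$, and consider
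$$\Phi(Q) := \sum_{i \in I} w_{i} \log \langle Qp_{i},p_{i} \rangle$$
on the symmetric positive definite operators $Q$ on $V$ with $\det Q=1$.

We claim that $\Phi$ attains its infimum. Let $\{Q_{\nu}\}_{\nu}$ be a minimizing sequence. Denote the logarithms of the eigenvalues of $Q_\nu$ by $s^{\nu}_{1} \geq \cdots \geq s^{\nu}_{k}$, so that $\sum_{j} s^{\nu}_{j}=0$. We may assume that corresponding orthonormal eigenvectors converge to $v_{1},\ldots,v_{k}$. Let $W_{j}$ be the span of $v_{1},\ldots,v_{j}$, with $W_0=\{0\}$, and put $D_{j} := w(W_{j})-\kappa j$. Then $D_{0}=D_{k}=0$, and the minimality of $k$ gives $D_{j} \geq \theta-\kappa$ for $0<j<k$.

Let $j(i)$ be the least $j$ with $\langle p_{i},v_{j} \rangle \neq 0$. Then $\log \langle Q_{\nu}p_{i},p_{i} \rangle - s^{\nu}_{j(i)}$ is bounded below for large $\nu$. Hence there is a constant $C$ such that, for large $\nu$,
\begin{align*}
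 \Phi(Q_{\nu})+C & \geq \sum_{j=1}^{k} (w(W_{j})-w(W_{j-1}))\,s^{\nu}_{j} = \sum_{j=1}^{k} (D_{j}-D_{j-1})\,s^{\nu}_{j} \\
 & = \sum_{j=1}^{k-1} D_{j}\,(s^{\nu}_{j}-s^{\nu}_{j+1}) \geq (\theta-\kappa)(s^{\nu}_{1}-s^{\nu}_{k}).
\end{align*}
Thus all $s^{\nu}_{j}$ are bounded, and a subsequence of $\{Q_{\nu}\}_{\nu}$ converges to a minimizer $Q$.

Put $z_{i} := Q^{1/2}p_{i}/\lvert Q^{1/2}p_{i} \rvert$. For every symmetric $H$ with zero trace, differentiating $\Phi(Q^{1/2}\exp(tH)Q^{1/2})$ at $t=0$ gives $\sum_{i \in I} w_{i} \langle Hz_{i},z_{i} \rangle=0$. Therefore $\sum_{i \in I} w_{i} z_{i} \otimes z_{i}$ is a multiple of the identity, and its trace shows that the multiple is $\kappa$. For $(x,x^{\prime}) := \langle Q^{-1}x,x^{\prime} \rangle$ we have $u_{i}=Q^{1/2}z_{i}$, and the left-hand side of \eqref{eq:iso} equals $\kappa\,(x,x)$.
\end{proof}

\section{Finite Families of Linear Perturbations}\label{sec:03}

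In this section, we make the question precise and translate it into geometry.

\begin{definition}
Let $L,\delta>0$. A nonempty finite set $\Lambda \subseteq \mathbb{R}^{n}$ is an \emph{$(L,\delta)$-test set} if, for every $f \in \mathcal{F}_{L}$ and every error bifunction $e$ for $f$,
\begin{equation}\label{eq:test}
 f+p \text{ is $e$-quasiconvex for all } p \in \Lambda ~ \Longrightarrow ~ f \text{ is $e_{\delta}$-convex}.
\end{equation}
\end{definition}

In the proofs of \cite[Proposition 2.1]{ACL} and \cite[Proposition 10]{AL}, one chooses $p$ so that $f+p$ has the same value at both ends of a segment. With a finite family, we use the best available choice from each side.

\begin{proposition}\label{gaps}
A nonempty finite set $\Lambda$ is an $(L,\delta)$-test set if and only if
\begin{equation}\label{G}
\begin{array}{c}
 \text{whenever } \lVert d \rVert=1, ~ [\alpha,\beta] \subseteq [-L,L] \text{ and } \beta-\alpha>\delta, \\
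 \text{there exists } p \in \Lambda \text{ with } \langle p,d \rangle \in [\alpha,\beta].
\end{array} \tag{G}
\end{equation}
If \eqref{G} fails, then \eqref{eq:test} fails in both of the following ways:
\begin{itemize}
 \item[$(a)$] for $e \equiv 0$ and a function $f \in \mathcal{F}_{L}$ which is the restriction of a real-analytic function to a closed convex set with nonempty interior;
 \item[$(b)$] for $e(x,y)=\sigma(x-y)$, where $\sigma$ is a seminorm, and a function $f \in \mathcal{F}_{L}$ which is the minimum of two linear functions on $\mathbb{R}^{n}$.
\end{itemize}
\end{proposition}

\begin{proof}
Suppose that \eqref{G} holds, and let $f$ and $e$ satisfy the hypothesis of \eqref{eq:test}. Take distinct $x,y \in {\rm dom}\,f$ and $t \in \, ]0,1[$. Put $z := tx+(1-t)y$ and
$$\rho := \lVert x-y \rVert, \quad d := \frac{x-y}{\rho}, \quad s := \frac{f(y)-f(x)}{\rho} \in [-L,L],$$
$$\Delta := f(z)-tf(x)-(1-t)f(y)-t(1-t)e(x,y).$$
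Let $\Sigma := \{\langle p,d \rangle: p \in \Lambda\} \cup \{-L,L\}$. We claim that every $\lambda \in \Sigma$ satisfies
\begin{equation}\label{eq:twosides}
 \Delta \leq (1-t)\rho(\lambda-s) ~ \text{ if } \lambda \geq s, \qquad \Delta \leq t\rho(s-\lambda) ~ \text{ if } \lambda \leq s.
\end{equation}
If $\lambda=\langle p,d \rangle$ and $g := f+p$, then $g(x)-g(y)=\rho(\lambda-s)$. Moreover, $e$-quasiconvexity gives $\Delta \leq \max\{g(x),g(y)\}-tg(x)-(1-t)g(y)$, which is \eqref{eq:twosides}. For $\lambda=L$ and $\lambda=-L$, use $f(z) \leq f(x)+L(1-t)\rho$ and $f(z) \leq f(y)+Lt\rho$, respectively.

Let $\alpha \leq s \leq \beta$ be the points of $\Sigma$ nearest to $s$ on each side. No $\langle p,d \rangle$ lies in $]\alpha,\beta[$, so $\beta-\alpha \leq \delta$ by \eqref{G}. Hence
$$\Delta = t\Delta+(1-t)\Delta \leq t(1-t)\rho\,\big((\beta-s)+(s-\alpha)\big) \leq t(1-t)\,\delta\rho,$$
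i.e., $f$ is $e_{\delta}$-convex.

Now suppose that \eqref{G} fails for $d$ and $[\alpha,\beta]$. Choose $\xi \in \mathbb{R}^{n}$ with $\langle \xi,d \rangle=1$ and $\lvert \langle \xi,v \rangle \rvert \leq \lVert v \rVert$ for all $v$. Write $v_{1} := \langle \xi,v \rangle$ and $Pv := v-v_{1}d$, and put $B := \max_{p \in \Lambda} \lvert p \rvert$.

$(a)$: Take $\lambda$ with $\delta<2\lambda<\beta-\alpha$, and set
$$\eta := \frac{\beta-\alpha}{2}-\lambda, \qquad \varphi(\tau) := -\frac{\alpha+\beta}{2}\,\tau-\lambda\sqrt{1+\tau^{2}}.$$
Then $-\varphi^{\prime}$ takes values in $[\alpha+\eta,\beta-\eta]$ and $\varphi^{\prime\prime} \geq -\lambda$. In particular, $\lvert \varphi^{\prime} \rvert \leq L-\eta$ and $\lvert \varphi^{\prime}+\langle p,d \rangle \rvert \geq \eta$ for all $p \in \Lambda$. Fix $M>\lambda(1+B)^{2}/\eta^{2}$. Then fix $\rho>0$ so small that $M\rho \leq 1$ and $M\rho \lvert Pv \rvert \leq \eta \lVert v \rVert$ for all $v$. Define
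$$h(x) := \varphi(\langle \xi,x \rangle)+\frac{M}{2}\lvert Px \rvert^{2}, \qquad K := \{x: \lvert Px \rvert \leq \rho\},$$
and let $f$ equal $h$ on $K$ and $+\infty$ elsewhere. For $x \in K$ we have $\lvert h^{\prime}(x)v \rvert \leq L\lVert v \rVert$, so $f \in \mathcal{F}_{L}$.

Let $p \in \Lambda$, $x \in K$ and $v \neq 0$. If
$$(h+p)^{\prime}(x)v = \big(\varphi^{\prime}(\langle \xi,x \rangle)+\langle p,d \rangle\big)v_{1}+\langle MPx+p,Pv \rangle$$
vanishes, then $\eta \lvert v_{1} \rvert \leq (1+B)\lvert Pv \rvert$. Thus $Pv \neq 0$ and $h^{\prime\prime}(x)(v,v) \geq M\lvert Pv \rvert^{2}-\lambda v_{1}^{2}>0$. By Proposition \ref{criterion}, $f+p$ is quasiconvex. However, for large $T$,
$$f(0)-\frac{f(Td)+f(-Td)}{2} = \lambda\big(\sqrt{1+T^{2}}-1\big) > \frac{\delta T}{2} = \frac{1}{4}\,e_{\delta}(Td,-Td).$$

$(b)$: Let $\eta>0$ be the least distance from the numbers $\langle p,d \rangle$, $p \in \Lambda$, to $[\alpha,\beta]$. Define
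$$f(x) := \min\{-\alpha \langle \xi,x \rangle, -\beta \langle \xi,x \rangle\}, \qquad \sigma(v) := \frac{(\beta-\alpha)B}{\eta}\,\lvert Pv \rvert.$$
Clearly $f \in \mathcal{F}_{L}$. Given $p \in \Lambda$ and $v=x-y$, the function $g(t) := (f+p)(y+tv)$ is piecewise affine, and its slopes are among
$$(\langle p,d \rangle-\alpha)v_{1}+\langle p,Pv \rangle, \qquad (\langle p,d \rangle-\beta)v_{1}+\langle p,Pv \rangle.$$
If $B\lvert Pv \rvert \leq \eta \lvert v_{1} \rvert$, these numbers cannot have opposite signs, so $g$ is monotone. Otherwise, they differ by $(\beta-\alpha)\lvert v_{1} \rvert \leq \sigma(v)$, and
$$\frac{g(t)-tg(1)-(1-t)g(0)}{t(1-t)} = \frac{g(t)-g(0)}{t}-\frac{g(1)-g(t)}{1-t} \leq \sigma(v).$$
Therefore $f+p$ is $e$-quasiconvex. Since $\sigma(d)=0$, we get
$$f(0)-\frac{f(d)+f(-d)}{2} = \frac{\beta-\alpha}{2} > \frac{\delta}{2} = \frac{1}{4}\,e_{\delta}(d,-d),$$
which completes the proof.
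\end{proof}

\begin{remark}
The error in $(b)$ is continuous and positively homogeneous. It therefore belongs to the class of errors used in the existence result \cite[Theorem 12]{AL}.
\end{remark}

\section{A Plank Theorem for Shells}\label{sec:04}

Condition \eqref{G} will give a covering of a shell by planks that avoid the origin. The following theorem bounds the total relative width of any such covering.

\begin{theorem}\label{plank}
Let $0<r<R$, $p_{1},\ldots,p_{m} \in \mathbb{R}^{n}$ and $0<a_{i}<b_{i}$ for $i=1,\ldots,m$. If
$$\{x: r \leq \lVert x \rVert \leq R\} \subseteq \bigcup_{i=1}^{m} \{x: a_{i} \leq \lvert \langle p_{i},x \rangle \rvert \leq b_{i}\},$$
then
\begin{equation}\label{eq:plank}
 \sum_{i=1}^{m} \frac{b_{i}-a_{i}}{b_{i}} \geq n\,\frac{R-r}{R}.
\end{equation}
\end{theorem}

Bang's argument maximizes a quadratic form over choices of signs, and changing one sign translates a point across one plank. We maximize over subsets instead, and changing one element \emph{multiplies} the value of one linear function.

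\medskip

\begin{proof}
By scaling, let $R=1$. Put $w_{i} := 1-a_{i}/b_{i}$, and suppose that $\sum_{i} w_{i}<(1-r)n$. This inequality persists if we slightly decrease each $a_{i}$ and slightly increase each $b_{i}$. After doing so, we reach a contradiction if we find $x$ with $r \leq \lVert x \rVert \leq 1$ and $\lvert \langle p_{i},x \rangle \rvert \notin \, ]a_{i},b_{i}[$ for all $i$.

(Normalization): Apply Proposition \ref{isotropy} with $\theta=1-r$. Its conclusion is preserved when the inner product is multiplied by a positive constant. Hence we may assume that the maximum of $\lVert x \rVert$ on $\{x \in V: (x,x)=1\}$ equals $1$. Let it be attained at $y$, and let $\ell$ be a linear function on $V$ with $\ell(y)=1$ and $\ell \leq \lVert \cdot \rVert$. Then $\ell(x) \leq (x,x)^{1/2}$ on $V$, with equality at $y$, which forces $\ell=(y,\cdot)$. Thus
\begin{equation}\label{eq:contact}
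 (y,x) \leq \lVert x \rVert \leq (x,x)^{1/2}, ~ \forall ~ x \in V.
\end{equation}
We look for $x$ in $V$, so the indices $i \notin I$ impose no condition. For $i \in I$, we divide $a_{i}$ and $b_{i}$ by $c_{i}$, which does not change $w_{i}$. The requirement becomes $\lvert (u_{i},x) \rvert \notin \, ]a_{i},b_{i}[$.

(Candidates): For $S \subseteq I$, define an operator $A_{S}$ on $V$ and a point $x_{S} \in V$ by
$$A_{S}x := x-\sum_{i \in S} w_{i}(u_{i},x)u_{i}, \qquad x_{S} := rA_{S}^{-1}y.$$
The operator $A_{S}$ is self-adjoint for $(\cdot,\cdot)$, and by \eqref{eq:iso} its eigenvalues lie in $[r,1]$. The same is then true of $rA_{S}^{-1}$. Hence $(y,x_{S}) \geq r$ and $(x_{S},x_{S}) \leq 1$, and \eqref{eq:contact} gives
$$r \leq \lVert x_{S} \rVert \leq 1, ~ \forall ~ S \subseteq I.$$

(Selection): Let $S$ maximize
$$G(S) := r\,(y,x_{S})-\sum_{i \in S} w_{i}a_{i}b_{i}.$$
Fix $i \in I$, and put $T := S \setminus \{i\}$ and $T^{\prime} := S \cup \{i\}$. We omit the index $i$ from $u_{i},w_{i},a_{i},b_{i}$, and we write
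$$\alpha := (u,x_{T}), \qquad \beta := (u,x_{T^{\prime}}), \qquad v := A_{T}^{-1}u, \qquad h := (u,v) \geq 1.$$
Since $A_{T}x_{T^{\prime}} = A_{T^{\prime}}x_{T^{\prime}}+w\beta u = ry+w\beta u$, we have
$$x_{T^{\prime}} = x_{T}+w\beta v.$$
Take the inner product of this identity with $u$ and with $ry$. As $(ry,v)=(x_{T},u)=\alpha$, we obtain
\begin{equation}\label{eq:switch}
 \alpha=\kappa\beta ~ \text{ with } \kappa := 1-wh, \qquad G(T^{\prime})-G(T) = w\,(\alpha\beta-ab).
\end{equation}
Furthermore, $0<(A_{T^{\prime}}v,v)=h-wh^{2}$ and $h \geq 1$, so that
$$0<\kappa \leq 1-w=\frac{a}{b}.$$

If $i \notin S$, then $S=T$, and maximality together with \eqref{eq:switch} gives $\alpha\beta \leq ab$. Hence
$$(u,x_{S})^{2}=\alpha^{2}=\kappa\,\alpha\beta \leq \kappa\,ab \leq a^{2}.$$
If $i \in S$, then $S=T^{\prime}$ and $\alpha\beta \geq ab$. Hence
$$(u,x_{S})^{2}=\beta^{2}=\frac{\alpha\beta}{\kappa} \geq \frac{ab}{\kappa} \geq b^{2}.$$
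Therefore $\lvert (u_{i},x_{S}) \rvert \notin \, ]a_{i},b_{i}[$ for all $i \in I$, and $x_{S}$ is the required point.
\end{proof}

\begin{example}
Let $\lVert \cdot \rVert$ be the maximum norm. The $n$ sets $\{x: r \leq \lvert x_{i} \rvert \leq R\}$ cover the shell, and equality holds in \eqref{eq:plank}. Thus Theorem \ref{plank} is sharp for all $n$, $r$ and $R$.
\end{example}

\section{The Number of Linear Perturbations}\label{sec:05}

We can now prove our main result.

\begin{theorem}\label{lower}
Let $\lVert \cdot \rVert$ be any norm on $\mathbb{R}^{n}$ and $0<\delta<L/2$. Then every $(L,\delta)$-test set $\Lambda$ satisfies
$$\#\Lambda \geq \frac{nL}{4\delta}.$$
For every smaller nonempty set $\Lambda$, implication \eqref{eq:test} fails in both ways $(a)$ and $(b)$ of Proposition \ref{gaps}.
\end{theorem}

\begin{proof}
By Proposition \ref{gaps}, it suffices to show that \eqref{G} implies the bound. Take $\gamma \in \, ]\delta,L/2[$, and let $1 \leq \lVert x \rVert \leq 2$. The interval $[L/\lVert x \rVert-\gamma,\,L/\lVert x \rVert]$ lies in $[0,L]$. Applying \eqref{G} to this interval and to $d=x/\lVert x \rVert$, we find $p \in \Lambda$ with
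$$0<L-2\gamma \leq L-\gamma\lVert x \rVert \leq \langle p,x \rangle \leq L.$$
Hence Theorem \ref{plank} applies with $r=1$, $R=2$, $a_{i}=L-2\gamma$ and $b_{i}=L$. It gives $\#\Lambda \cdot 2\gamma/L \geq n/2$, and we let $\gamma \downarrow \delta$.
\end{proof}

\medskip

The next result shows that Theorem \ref{lower} has the right order.

\begin{theorem}\label{upper}
There is an absolute constant $C$ such that, whenever $0<\delta<L/2$, there exists an $(L,\delta)$-test set with at most
\begin{itemize}
 \item[$(a)$] $2nL/\delta+1$ elements, if $\lVert \cdot \rVert$ is the maximum norm;
 \item[$(b)$] $CnL/\delta$ elements, if $\lVert \cdot \rVert$ is the Euclidean norm;
 \item[$(c)$] $5n(1+\lceil \log_{2} n \rceil)L/\delta$ elements, for an arbitrary norm.
\end{itemize}
\end{theorem}

\begin{proof}
$(a)$: Take the vectors $i\delta q$, where $q$ is a coordinate vector and $i$ is an integer with $\lvert i \rvert \leq L/\delta$. Every unit vector has a coordinate equal to $\pm 1$, so \eqref{G} holds.

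For $(b)$ and $(c)$, suppose that $q_{1},\ldots,q_{k} \in \mathbb{R}^{n}$ satisfy
\begin{equation}\label{eq:scale}
 \lVert d \rVert=1 ~ \Longrightarrow ~ 1 \leq \lvert \langle q_{j},d \rangle \rvert \leq 2 ~ \text{ for some } j.
\end{equation}
Let $\Lambda$ consist of the vectors $i\delta q_{j}/2$, where $1 \leq j \leq k$ and $i$ is an integer with $\lvert i \rvert \leq 2L/\delta$. For each unit $d$, the numbers $\langle p,d \rangle$, $p \in \Lambda$, include all the integer multiples in $[-L,L]$ of some number in $[\delta/2,\delta]$. Thus \eqref{G} holds, and $\#\Lambda \leq 5kL/\delta$. It remains to find the vectors $q_{j}$.

$(b)$: Let $q_{1},\ldots,q_{k}$ be independent standard Gaussian vectors. Let $\psi(\tau)$ be the distance from $\lvert \tau \rvert$ to $\mathbb{R} \, \setminus \, ]1,2[$. Then $\psi$ is $1$-Lipschitz, $\psi(0)=0$, and $\mu := \mathbb{E}\,\psi(\langle q_{1},d \rangle)$ is a positive absolute constant for $\lvert d \rvert=1$. With independent random signs $\epsilon_{j}$, the symmetrization and contraction inequalities \cite[Lemma 6.3 and Theorem 4.12]{LT} give
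\begin{align*}
 \mathbb{E} \sup_{\lvert d \rvert=1} \Big\lvert \sum_{j=1}^{k} \psi(\langle q_{j},d \rangle)-k\mu \Big\rvert & \leq 2\,\mathbb{E} \sup_{\lvert d \rvert=1} \Big\lvert \sum_{j=1}^{k} \epsilon_{j}\psi(\langle q_{j},d \rangle) \Big\rvert \\
 & \leq 4\,\mathbb{E}\,\Big\lvert \sum_{j=1}^{k} \epsilon_{j}q_{j} \Big\rvert \leq 4\sqrt{kn}.
\end{align*}
Let $k$ be the least integer greater than $16n/\mu^{2}$. Then the last quantity is smaller than $k\mu$. Hence some realization satisfies $\sum_{j} \psi(\langle q_{j},d \rangle)>0$ for all unit $d$, which implies \eqref{eq:scale}.

$(c)$: By Auerbach's lemma, the space has a basis of unit vectors whose coordinate functionals $\xi_{1},\ldots,\xi_{n}$ have norm one. Then $1/n \leq \max_{j} \lvert \langle \xi_{j},d \rangle \rvert \leq 1$ for $\lVert d \rVert=1$. Therefore the vectors $2^{l}\xi_{j}$, with $0 \leq l \leq \lceil \log_{2} n \rceil$, satisfy \eqref{eq:scale}.
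\end{proof}

\medskip

A lower bound of the same order holds for a prescribed error $\varepsilon \lVert x-y \rVert$, the type that appears in the optimization examples of \cite{AL}.

\begin{corollary}
Let $0 \leq \varepsilon \leq L/4$, $0<\delta<L/8$ and $e(x,y)=\varepsilon \lVert x-y \rVert$. If $1 \leq \#\Lambda<nL/(16\delta)$, then \eqref{eq:test} fails for this $e$ and some $f \in \mathcal{F}_{L}$ whose domain is a segment.
\end{corollary}

\begin{proof}
Apply Theorem \ref{lower} and Proposition \ref{gaps} with $L/2$ and $2\delta$. We obtain a unit vector $d$ and numbers $\lvert s \rvert \leq L/2$ and $\eta>\delta$ such that $\lvert \langle p,d \rangle-s \rvert>\eta$ for all $p \in \Lambda$. We may assume that $\eta \leq L/4$. Put $A := \varepsilon+\eta \leq L/2$. Define $f(\tau d) := -s\tau-A\tau^{2}/2$ for $\lvert \tau \rvert \leq 1$, and $f := +\infty$ elsewhere. Then $f \in \mathcal{F}_{L}$, and $f$ is not $e_{\delta}$-convex because
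$$f(0)-\frac{f(d)+f(-d)}{2}=\frac{A}{2}>\frac{\varepsilon+\delta}{2}.$$

For $p \in \Lambda$, we have $g(\tau) := (f+p)(\tau d)=\lambda\tau-A\tau^{2}/2$ with $\lvert \lambda \rvert>\eta$. Suppose that $-1 \leq \tau_{1}<\tau<\tau_{2} \leq 1$ and $g(\tau)>\mu := \max\{g(\tau_{1}),g(\tau_{2})\}$. The two roots of $g=\mu$ are then $\tau-u$ and $\tau+v$, with $0<u \leq \tau-\tau_{1}$ and $0<v \leq \tau_{2}-\tau$. They lie in $[-1,1]$ and are symmetric about $\lambda/A$, so $u+v \leq 2(1-\lvert \lambda \rvert/A) \leq 2\varepsilon/A$. Since $uv/(u+v)$ increases in both variables,
$$g(\tau)-\mu=\frac{A}{2}\,uv \leq \varepsilon\,\frac{uv}{u+v} \leq \varepsilon\,\frac{(\tau-\tau_{1})(\tau_{2}-\tau)}{\tau_{2}-\tau_{1}}.$$
This is the $e$-quasiconvexity of $f+p$.
\end{proof}

\begin{remark}
We also obtain a Euclidean counterpart of the theorem of \cite{Jam,BS}. Suppose that $m$ closed balls of radius $\rho<1/4$ together meet every hyperplane that meets the closed unit ball. Their centers satisfy \eqref{G} with $L=1$ and $\delta=2\rho$, hence $m \geq n/(8\rho)$. Conversely, Theorem \ref{upper}$(b)$ with $L=1$ and $\delta=\rho$ shows that $Cn/\rho$ balls suffice.
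\end{remark}

\section{Real-Valued Functions and Radial Errors}\label{sec:06}

In this section, $\lVert \cdot \rVert$ is the Euclidean norm. We call $e$ \emph{radial} if $e(x,y)=\omega(\lvert x-y \rvert)$ for some function $\omega: [0,+\infty[ \, \rightarrow [0,+\infty[$. The counterexamples of Proposition \ref{gaps} use either a restricted domain or an error that need not be radial. We show that the factor $n$ requires one of these two features.

\begin{theorem}\label{radial}
Let $L>0$ and $m,n \geq 1$.
\begin{itemize}
 \item[$(a)$] There is a set $\Lambda$ of $m$ vectors such that \eqref{eq:test} holds with $\delta=4L/m$ for every $L$-Lipschitz function $f: \mathbb{R}^{n} \rightarrow \mathbb{R}$ and every radial error $e$.
 \item[$(b)$] For every set $\Lambda$ of $m$ vectors, there is an $L$-Lipschitz function $f: \mathbb{R}^{n} \rightarrow \mathbb{R}$ for which \eqref{eq:test} fails with $e \equiv 0$ and every $\delta \in \, ]0,L/(50m)[$.
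\end{itemize}
\end{theorem}

Like the proof in \cite{KL}, the proof of $(a)$ replaces a segment by a nearby one. The directions that we use form the extremal configuration in the zone theorem of \cite{JP}.

\medskip

\begin{proof}
$(a)$: For $n=1$, apply Proposition \ref{gaps} to the $m$ points that divide $[-L,L]$ into $m+1$ equal parts. For $n \geq 2$, put $\epsilon := 1/(4m)$ and
$$\theta_{j} := \Big(\cos\frac{j\pi}{m},\,\sin\frac{j\pi}{m},\,0,\ldots,0\Big), \qquad \Lambda := \Big\{\frac{L}{\sin\epsilon}\,\theta_{j}: 1 \leq j \leq m\Big\}.$$
Let $f$ and $e$ satisfy the hypothesis of \eqref{eq:test}. Take $x \neq y$ and $t \in \, ]0,1[$, and put $z := tx+(1-t)y$, $\rho := \lvert x-y \rvert$ and $d := (x-y)/\rho$. Some $\theta=\theta_{j}$ satisfies $\lvert \langle \theta,d \rangle \rvert \leq \sin(\pi/(2m))$. Hence $d=d(\phi_{0})$ with $\lvert \phi_{0} \rvert \leq \pi/(2m)$, where
$$d(\phi) := (\cos\phi)\,\zeta+(\sin\phi)\,\theta$$
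and $\zeta$ is a suitable unit vector orthogonal to $\theta$. We rotate the segment about $z$ by setting
$$x(\phi) := z+(1-t)\rho\,d(\phi), \qquad y(\phi) := z-t\rho\,d(\phi).$$
For $p := L\theta/\sin\epsilon \in \Lambda$, the continuous function
$$(f+p)(x(\phi))-(f+p)(y(\phi)) = f(x(\phi))-f(y(\phi))+L\rho\,\frac{\sin\phi}{\sin\epsilon}$$
is nonpositive at $-\epsilon$ and nonnegative at $\epsilon$. Let $\phi_{1} \in [-\epsilon,\epsilon]$ be a zero. Then $\lvert d(\phi_{1})-d \rvert \leq \pi/(2m)+\epsilon \leq 2/m$. Since $f+p$ is $e$-quasiconvex and has equal values at $x(\phi_{1})$ and $y(\phi_{1})$,
\begin{align*}
 f(z) & \leq tf(x(\phi_{1}))+(1-t)f(y(\phi_{1}))+t(1-t)\,\omega(\rho) \\
 & \leq tf(x)+(1-t)f(y)+t(1-t)\Big(\omega(\rho)+\frac{4L}{m}\,\rho\Big).
\end{align*}

$(b)$: By scaling $f$ and $\Lambda$, we may assume that $L=5$. Put $a := 1/(5m)$. The $m$ planks
$$\Big\{(z,\lambda) \in \mathbb{R}^{n} \times \mathbb{R}: \lvert \langle p,z \rangle-2\lambda \rvert \leq \frac{9}{10m}\sqrt{\lvert p \rvert^{2}+4}\Big\}, \quad p \in \Lambda,$$
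have total width $9/5$. By Bang's theorem, they miss a point $(z,\lambda)$ of the unit ball centered at $(z_{0},0)$, where $\lvert z_{0} \rvert=2$. Note that $1 \leq \lvert z \rvert \leq 3$ and $\lvert \lambda \rvert \leq 1$. Thus $d := z/\lvert z \rvert$ and $s := 2\lambda/\lvert z \rvert \in [-2,2]$ satisfy
\begin{equation}\label{eq:avoid}
 \lvert \langle p,d \rangle-s \rvert > \frac{3}{10m}\cdot\frac{\lvert p \rvert+2}{\sqrt{2}} > a\,(\lvert p \rvert+2), ~ \forall ~ p \in \Lambda.
\end{equation}

For $(\tau,Y) \in \mathbb{R} \times d^{\perp}$, write $\varrho := (\tau^{2}+\lvert Y \rvert^{2})^{1/2}$ and define
$$F(\tau,Y) := \left\{
\begin{array}{ccl}
 \max\{\lvert Y \rvert^{2}-\tau^{2},\,3\varrho-1\} & {\rm if} & \varrho \leq 1, \\
 3\varrho-1 & {\rm if} & \varrho \geq 1/2.
\end{array}
\right.$$
The formulas agree for $1/2 \leq \varrho \leq 1$, where $\varrho^{2}<3\varrho-1$. Hence $F$ is $3$-Lipschitz. Let $P$ be the orthogonal projection onto $d^{\perp}$, and put
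$$f(x) := -s\langle d,x \rangle+aF\Big(\langle d,x \rangle,\frac{Px}{a}\Big).$$
Since $a \leq 1$ and $\lvert s \rvert \leq 2$, the function $f$ is $5$-Lipschitz. Moreover,
$$f(0)-\frac{f(d/4)+f(-d/4)}{2}=\frac{a}{16},$$
which exceeds $\frac{1}{4}e_{\delta}(d/4,-d/4)=\delta/8$ whenever $\delta<a/2=L/(50m)$.

It remains to show that $f+p$ is quasiconvex for $p \in \Lambda$. Fix $x$, and let $\tau := \langle d,x \rangle$ and $Y := Px/a$. If $F(\tau,Y)=3\varrho-1$, then condition $(i)$ of Proposition \ref{criterion} holds at $x$, because $3\varrho-1$ is a convex minorant of $F$. Otherwise $\varrho<1/2$, and near $x$ the function $f+p$ coincides with the quadratic function
$$h(x^{\prime}) := -s\langle d,x^{\prime} \rangle-a\langle d,x^{\prime} \rangle^{2}+\frac{\lvert Px^{\prime} \rvert^{2}}{a}+\langle p,x^{\prime} \rangle.$$
For $v \neq 0$ and $v_{1} := \langle d,v \rangle$, we have
$$h^{\prime}(x)v=(\langle p,d \rangle-s-2a\tau)\,v_{1}+\langle 2Y+p,Pv \rangle.$$
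By \eqref{eq:avoid}, the coefficient of $v_{1}$ exceeds $a(1+\lvert p \rvert)$ in absolute value, while $\lvert 2Y+p \rvert \leq 1+\lvert p \rvert$. So $h^{\prime}(x)v=0$ implies $\lvert Pv \rvert>a\lvert v_{1} \rvert$, and then
$$h^{\prime\prime}(x)(v,v)=\frac{2}{a}\big(\lvert Pv \rvert^{2}-a^{2}v_{1}^{2}\big)>0.$$
Thus condition $(ii)$ holds at $x$, and the proof is complete.
\end{proof}

\section{Conclusions}

For Lipschitz functions, the characterization of $e$-convexity in \cite{AL} has a finite version with an additional error $\delta \lVert x-y \rVert$. In Euclidean space, and for $0<\delta<L/2$, the optimal number of perturbations has order $nL/\delta$. It drops to order $L/\delta$ when the functions are Lipschitz on the whole space and the errors are radial. The factor $n$ comes from a sharp plank inequality for shells, valid for every norm.

Two questions are not settled here. We do not know whether some norms require the logarithm in Theorem \ref{upper}$(c)$. Nor do we know the largest constant that can replace $1/4$ in Theorem \ref{lower} for all norms; by Theorem \ref{upper}$(a)$, it is at most $2$.

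\end{document}
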